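# A Dvoretzky Theorem for the Wasserstein Distance and Dimension-Free Fairness Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness audit based on optimal transport asks how far a population must be moved before its groups are treated alike. In high dimension, empirical measures are too sparse to reveal the distance between two groups, and random projections make the groups look the same. We show that random *sections* have neither defect. Take two densities bounded by $e^H$ with respect to a centered Gaussian measure on $\mathbb R^d$, and restrict them to the sphere spanned by $N$ independent Gaussian samples. With high probability, their squared 2-Wasserstein distance changes by only $O((H+\log N)^2/\sqrt N)$. The bound holds in every dimension and for arbitrary measurable densities, and the construction does not use the covariance matrix. When the covariance is unknown, no estimator has error of smaller order than $H^2/\sqrt N$. Sections also preserve the Wasserstein projection onto the fair distributions of bounded density, for every measurable classifier. These results give finite-sample fairness tests whose accuracy does not depend on the number of features.

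## 1. Introduction

A disparity between two groups says little about how deeply the unfairness is rooted. Taskesen, Blanchet, Kuhn and Nguyen [17] proposed to measure it geometrically, by the Wasserstein distance from the data to the set of distributions under which a classifier is fair. Their analysis treats logistic classifiers, and their computation relies on a dimension reduction: every point moves along the regression vector, so each inner transport problem is one-dimensional.

A general classifier has no such direction. Neither does the strongest form of the question, which asks how far the population is from one on which *every* classifier is fair. That quantity is a multiple of the squared Wasserstein distance between the groups. It is natural to ask whether these transport problems still have a faithful low-dimensional copy.

Two obvious candidates fail. Gaussian samples lie at mutual distance about $\sqrt{2d}$, so the distance between two empirical groups is of order $\sqrt d$ even when the true distance is of order one. Random projections fail in the opposite way, because typical low-dimensional marginals of both groups are close to the same Gaussian [4, 13].

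We show that a faithful copy exists, and that it lives on the *span* of the samples.

**Contributions.**

1. We prove that restriction to a random $N$-dimensional section preserves squared Wasserstein distances up to an error of order $(H+\log N)^2/\sqrt N$ (Theorem 4.1). No smoothness or low-dimensional structure is assumed. A section of dimension polylogarithmic in $k$ serves $k$ distributions at once (Corollary 4.2).
2. We prove a lower bound of order $H^2/\sqrt N$ for all estimators (Theorem 4.3). The section is thus minimax optimal up to logarithms, and up to a constant when $H\ge\log N$.
3. We extend the reduction to Wasserstein projections with a density cap, for arbitrary classifiers (Theorem 5.1). We also recover nearly most favorable distributions (Proposition 5.2).

Section 2 describes the model and related work, and Section 3 introduces sections. Section 4 treats all classifiers at once, Section 5 treats a given classifier, and Section 6 discusses limitations. The proofs are in the appendices.

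## 2. Statistical Framework and Literature Review

An individual has features $X\in\mathbb R^d$, a sensitive attribute $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. Let $\mu_a$ be the law of $X$ given $(A,Y)=(a,1)$. A measurable classifier $h:\mathbb R^d\to[0,1]$ satisfies *probabilistic equal opportunity* if $\int h\,d\mu_0=\int h\,d\mu_1$. The projection problem for equalized odds splits into two problems of this form [17], so we consider one pair of groups.

**Assumption 2.1.** The features have law $\gamma=\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ is unknown. The auditor can evaluate the membership probabilities $g_a(x)=\mathbb P(A=a,Y=1\mid X=x)$, and knows a number $H\ge1$ with $\int g_a\,d\gamma\ge e^{-H}$.

More generally, we call a Borel function $g:\mathbb R^d\to[0,1]$ *admissible* if $\int g\,d\gamma\ge e^{-H}$. It defines the distribution $\mu=g\gamma/\int g\,d\gamma$, which satisfies $\mu\le e^H\gamma$. Every distribution $\mu\le e^H\gamma$ arises in this way, from $g=e^{-H}d\mu/d\gamma$.

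The ground metric on $\mathbb R^d$ is the Mahalanobis distance $|\Sigma^{-1/2}(x-x')|$. On any metric space, $W$ denotes the 2-Wasserstein distance.

**Literature related to projection tests.** Si, Murthy, Blanchet and Nguyen [16] extend the test of [17] to thresholded classifiers and composite hypotheses. Their statistic uses the distance of each sample to the decision boundary in $\mathbb R^d$. Lin, Blanchet, Glynn and Nguyen [11] give higher-order expansions and a certified algorithm for smooth moment functions. Gordaliza, del Barrio, Gamboa and Loubes [6] study the repair that makes every classifier fair.

**Literature related to dimension reduction.** Estimating $W$ from samples alone suffers from the curse of dimensionality. Niles-Weed and Rigollet [15] avoid it when the two laws differ only on a low-dimensional subspace. Bartl and Mendelson [2] control all one-dimensional marginals. Beigi, Etesami, Mahmoody and Najafi [3] use oracle access to build efficient transports that attain the Knothe–Rosenblatt cost, which is an upper bound on the optimal cost.

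Our theorem is closer in spirit to Milman's form of Dvoretzky's theorem [14] and to the Johnson–Lindenstrauss lemma [8]. It has two direct predecessors. Klartag and Regev [9] show that a random subsphere approximately preserves the *measure* of a set, and the sampling estimate in Lemma A.3 is a Gaussian relative of their result. Ghazi, Kamath and Raghavendra [5] use essentially the same random map as we do to preserve *noise correlations* of low-degree polynomials. We know of no earlier result showing that sections preserve transport costs.

Two of our techniques are borrowed. Integration by parts along rotations comes from the infinitesimal form of Stein's method [12]. Testing a continuity equation against the Hopf–Lax semigroup is an argument used in [1, 10].

## 3. Random Section Framework

Let $G\in\mathbb R^{d\times N}$ be the matrix whose columns are $N\ge3$ independent feature vectors. Put $n=N-1$. Let $S$ be the sphere of radius $\sqrt n$ in $\mathbb R^N$, with its geodesic distance and its uniform distribution $\sigma$. For $u\in S$ and a function $F$ on $\mathbb R^d$, set
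$$x_G(u)=Gu/\sqrt n,\qquad F^G=F\circ x_G .$$
For each fixed $u$, the point $x_G(u)$ has law $\gamma$.

**Definition 3.1 (Section).** Let $\mu$ be defined by an admissible $g$. Its section is the distribution
$$\mu^G=\frac{g^G\sigma}{\int g^G\,d\sigma}$$
on $S$. If the denominator is below $e^{-H}/2$, we set $\mu^G=\sigma$ instead. In both cases $\mu^G\le2e^H\sigma$.

Distances between sections are measured on $S$, so $\Sigma$ is never used.

**Why sections work.** The map $x_G$ is far from an isometry: when $d\gg n$ it stretches distances by about $\sqrt{d/n}$. It does, however, nearly preserve the lengths of *gradients*, because the gradient of $F^G$ is a Gaussian sketch of the gradient of $F$. Through duality, this shows that the section distance cannot be much too small.

For the opposite inequality we sketch an optimal flow. The sketch has nearly the right energy, but it violates the continuity equation on $S$, and the violation involves derivatives of densities that are only measurable. Smoothing alone would lose the rate. A second integration by parts (Lemma A.4) shows that most of the violation is itself the divergence of a small flow.

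**Notations.** We write $L=H+\log N$. The letters $C,c$ denote positive universal constants that may change from line to line. The total variation norm of a signed measure is $\|\cdot\|$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$.

## 4. Testing Fairness for All Classifiers

Every classifier satisfies probabilistic equal opportunity exactly when $\mu_0=\mu_1$. If moving group $a$ has weight $\omega_a>0$, the least cost of reaching this state is $\frac{\omega_0\omega_1}{\omega_0+\omega_1}W^2(\mu_0,\mu_1)$.

### 4.1 Wasserstein Distance on a Section

**Theorem 4.1 (Sections preserve Wasserstein distances).** Let $\mu_0,\mu_1$ be defined by admissible functions. For every $t\ge1$, with probability at least $1-2e^{-t}$,
$$\big|W^2(\mu_0^G,\mu_1^G)-W^2(\mu_0,\mu_1)\big|\le C\,t^2\,\frac{(H+\log N)^2}{\sqrt N}.$$

The section is drawn without reference to the distributions. A union bound therefore gives a Johnson–Lindenstrauss statement for Wasserstein space.

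**Corollary 4.2 (Simultaneous reduction).** Let $\mu_1,\dots,\mu_k\le e^H\gamma$, and suppose that
$$N\ge C\varepsilon^{-2}(H+\log N)^4\log^4(2k).$$
With probability at least $0.99$, we have $|W^2(\mu_i^G,\mu_j^G)-W^2(\mu_i,\mu_j)|\le\varepsilon$ for all $i,j$.

**Construction of the hypothesis test.** Fix a tolerance $\rho\ge0$ and a level $\alpha\in(0,1)$. Let $\varepsilon_\alpha$ be the bound of Theorem 4.1 at $t=1+\log(1/\alpha)$. The rule
$$\text{reject }\ \mathcal H_0: W^2(\mu_0,\mu_1)\le\rho\quad\text{if}\quad W^2(\mu_0^G,\mu_1^G)>\rho+\varepsilon_\alpha$$
has level $\alpha$ for all $N$ and $d$. Its power is at least $1-\alpha$ whenever $W^2(\mu_0,\mu_1)>\rho+2\varepsilon_\alpha$.

### 4.2 Optimality

**Theorem 4.3 (Minimax lower bound).** There is a universal $H_0$ with the following property. For every $d$ and $H_0\le H\le\sqrt N$, there are two populations that satisfy Assumption 2.1 and share the same known conditional law of $(A,Y)$ given $X$. For any estimator of $W^2(\mu_0,\mu_1)$ based on $N$ samples of $(X,A,Y)$, one of these populations forces an error of at least $cH^2/\sqrt N$ with probability at least $1/8$.

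Squared distances in this class are at most of order $H$. The two theorems show that, for a small fixed $\varepsilon$ and large $H$, the smallest section dimension that gives accuracy $\varepsilon H$ is of order $H^2/\varepsilon^2$.

## 5. Testing Fairness for a Given Classifier

Let $(h_z)$ be a jointly measurable family of functions $\mathbb R^d\to[0,1]$, and let $\lambda$ be a distribution on the index $z$. The *disparity* of two distributions is
$$\Delta(Q_0,Q_1)=\int\Big|\int h_z\,dQ_1-\int h_z\,dQ_0\Big|\,\lambda(dz).$$
A single score $h$ gives probabilistic equal opportunity, and a single indicator gives equal opportunity. The family $h_z=\mathbf 1\{h\ge z\}$, with $z$ uniform on $[0,1]$, averages the disparity over all thresholds.

### 5.1 Wasserstein Projection

For weights $\omega_0,\omega_1\in[0,1]$ and a tolerance $\delta\in[0,1]$, define
$$R=\min\Big\{\sum_{a=0,1}\omega_aW^2(\mu_a,Q_a):\ \Delta(Q_0,Q_1)\le\delta,\quad Q_0,Q_1\le e^H\gamma\Big\}.\tag{1}$$
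Let $R^G$ be the value of the same problem on $S$, with $\mu_a^G,h_z^G,\sigma$ in place of $\mu_a,h_z,\gamma$.

For a single score, $\delta=0$ and $\omega_a=\int g_a\,d\gamma$, problem (1) is the population problem of [17] with a density cap added. The auditor may relax the cap by increasing $H$.

Some cap is necessary. Setting a classifier to zero on a countable dense set of nonzero points makes the uncapped infimum vanish. When $N<d$, the section almost surely misses this set.

Define the *slack* $\kappa=\delta$. When the family consists of a single function $h$, define instead $\kappa=\delta+\operatorname{Var}_\gamma(h)$. We assume $\kappa>0$, which allows exact fairness for every classifier that is not almost surely constant.

**Theorem 5.1 (Sections preserve Wasserstein projections).** For every $t\ge1$, with probability at least $1-2e^{-t}$,
$$|R^G-R|\le C\,t^2\,\frac{(H+\log N)^2}{\kappa\sqrt N}.$$

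**Construction of the hypothesis test.** Given a lower bound on $\kappa$, the rule of Section 4.1 applies to $\mathcal H_0:R\le\rho$, with the statistic $R^G$ and the bound of Theorem 5.1. Unknown weights $\int g_a\,d\gamma$ may be replaced by $\int g_a^G\,d\sigma$. This does not affect the rate, by Lemma A.3 and because $R^G$ is $CH$-Lipschitz in the weights.

### 5.2 Most Favorable Distributions

Let $(Q_{0,G},Q_{1,G})$ solve the problem on $S$. The feasible densities form a nonempty weakly compact subset of $L^2(\sigma)^2$, on which the objective and the disparity are continuous. A solution therefore exists and can be chosen measurably in $G$.

**Proposition 5.2 (Most favorable distribution).** The averages $\bar Q_a=\mathbb E[(x_G)_\#Q_{a,G}]$ are feasible for (1), and
$$\sum_a\omega_aW^2(\mu_a,\bar Q_a)\le R+C\,\frac{(H+\log N)^2}{\kappa\sqrt N}.$$

A nearly optimal fair population is thus a mixture of fair populations, each supported on a subspace of dimension at most $N$.

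## 6. Concluding Remarks and Broader Impact

Transport problems between bounded densities on Gaussian space have faithful copies in a dimension that depends only on the density bound and the accuracy. Three limitations should be kept in mind.

First, the features must be Gaussian, or have known Gaussian latent coordinates in which distance is measured. The membership probabilities must also be available away from the samples. An audit that uses an inaccurate demographic model describes that model rather than the population.

Second, we reduce dimension and sample size but do not give a fast solver. A direct discretization of $S$ is exponential in $N$. We have also not computed the universal constants, which a deployed test would need.

Third, we do not know whether the term $\log N$ can be removed for small $H$, and we do not claim that the factor $t^2$ is optimal.

## Appendix A. Proofs

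### A.1 Conventions and Standard Facts

The change of variables $x\mapsto\Sigma^{-1/2}x$ leaves all our quantities unchanged, so we take $\Sigma=I$. Fix $t\ge1$ and put
$$B=64L,\qquad \eta=t^2L/\sqrt n,\qquad s=L^2/n .$$

We use four standard facts, where $m$ is either $\gamma$ or $\sigma$. The sphere $S$ has Ricci curvature $(n-1)/n\ge1/2$.

- **(F1)** Talagrand's inequality $W^2(\mu,m)\le4\,\mathrm{KL}(\mu|m)$ holds [18, Ch. 22]. Hence distributions $\mu,\nu\le e^Km$ satisfy $W^2(\mu,\nu)\le16K$.
- **(F2)** If $\mu,\nu\le e^Km$, every displacement interpolant between them is at most $e^Km$ [18, Ch. 19].
- **(F3)** For bounded Lipschitz $\varphi=\varphi_0$, let $\varphi_\tau(x)=\inf_y\{\varphi(y)+\operatorname{dist}(x,y)^2/(2\tau)\}$. This function is jointly Lipschitz. Its supremum norm and spatial Lipschitz constant are at most those of $\varphi$, and $\partial_\tau\varphi_\tau+\frac12|\nabla\varphi_\tau|^2\le0$ at points of differentiability. Moreover, $\frac12W^2(\mu,\nu)=\sup_\varphi\{\int\varphi_1d\nu-\int\varphi_0d\mu\}$ [18, Chs. 5 and 22].
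- **(F4)** A vector-valued polynomial $V$ of degree at most $k$ in Gaussian variables satisfies $\|V\|_{L^q}\le q^{k/2}\|V\|_{L^2}$ for $q\ge2$ [7, Ch. 5].

By (F1), all quantities in Theorems 4.1 and 5.1 and Proposition 5.2 are at most $CH$. Their error bounds are therefore trivial unless $\eta$ is below a small universal constant, which we now assume. In particular, $s\le1$ and $n\ge8(L+t)\ge16$.

Fix an event $\mathcal E$ that depends only on $G$ and has probability at least $e^{-t}$. Write $\bar{\mathbb E}=\mathbb E[\,\cdot\mid\mathcal E]$. Our bounds will hold for every such event, and this gives tail estimates:
$$\text{if }\ \bar{\mathbb E}\,\Psi(G)\le b\ \text{ for every such }\mathcal E,\ \text{ then }\ \mathbb P(\Psi(G)>b)<e^{-t}.\tag{2}$$
Otherwise the event $\{\Psi>b\}$ would contradict the hypothesis.

For a scalar, vector or tensor field $F$ on $\mathbb R^d$, define the norm
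$$[F]=\max\Big\{e^{-H}\sup|F|,\ \int|F|\,d\gamma\Big\}.$$
Let $\nabla^*w=\langle x,w\rangle-\operatorname{div}w$. Let $T_r$ be the Ornstein–Uhlenbeck semigroup, so that $\partial_rT_r=-\nabla^*\nabla T_r$ and $\nabla T_r=e^{-r}T_r\nabla$.

Let $\mathcal T$ be the class of $\sqrt B$-Lipschitz functions $\Phi:S\to[-B,B]$. For scalar $F$, set
$$\|F\|_G=\sup_{\Phi\in\mathcal T}\int\Phi F^G\,d\sigma .$$

### A.2 Calculus on a Random Section

Let $O=(o_0,\dots,o_n)$ be a uniformly random orthonormal basis of $\mathbb R^N$, independent of $G$. Write $\mathbb E_O$ for the average over $O$ with $G$ fixed. Set
$$U=\sqrt n\,o_0,\quad X=Go_0,\quad Z_k=Go_k,\quad M_k=Z_kZ_k^\top-I,\quad M=\frac1n\sum_{k=1}^nM_k .$$
Then $U\sim\sigma$ and $X=x_G(U)$. The vectors $X,Z_1,\dots,Z_n$ are independent with law $\gamma$. For a fixed matrix $\Gamma$,
$$\mathbb E\langle M_k,\Gamma\rangle^2\le2|\Gamma|^2,\qquad \mathbb E\langle M,\Gamma\rangle^2\le2|\Gamma|^2/n.\tag{3}$$

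Inside expectations, functions on $S$ are evaluated at $U$ and fields on $\mathbb R^d$ at $X$. We identify $\nabla\Phi$ with the vector of its coordinates $\partial_k\Phi=\langle\nabla\Phi(U),o_k\rangle$. The *sketch* of a vector field $w$ is
$$J(w)=n^{-1/2}\big(\langle Z_k,w(X)\rangle\big)_{k=1}^n,\qquad\text{so that}\qquad |J(w)|^2=|w|^2+\langle M,ww^\top\rangle.\tag{4}$$

**Lemma A.1 (Integration by parts).** Fix $G$ and a Lipschitz function $\Phi$ on $S$. Let $w$ be a smooth vector field in $x$, which may also depend on $(Z_l)_{l\ne k}$. Then
$$\mathbb E_O[\Phi\,\nabla^*w]=\sqrt n\,\mathbb E_O[\partial_k\Phi\,\langle Z_k,w\rangle]+\mathbb E_O[\Phi\,\langle M_k,\nabla w\rangle].\tag{5}$$
If $w$ depends only on $x$, then
$$\mathbb E_O[\Phi\,\nabla^*w]=\mathbb E_O\langle\nabla\Phi,J(w)\rangle+\mathbb E_O[\Phi\,\langle M,\nabla w\rangle].\tag{6}$$

*Proof.* Rotating $(o_0,o_k)$ in their plane preserves the law of $O$ and fixes $Z_l$ for $l\ne k$. At angle zero, the derivatives of $\Phi(U)$, $X$ and $Z_k$ are $\sqrt n\,\partial_k\Phi$, $Z_k$ and $-X$. The derivative of $\langle Z_k,w\rangle$ is therefore
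$$\langle Z_kZ_k^\top,\nabla w\rangle-\langle X,w\rangle=\langle M_k,\nabla w\rangle-\nabla^*w .$$
The derivative of $\mathbb E_O[\Phi\langle Z_k,w\rangle]$ vanishes, which gives (5). Averaging over $k$ gives (6). ∎

Conditioning on $\mathcal E$ changes the law of $X$. We measure the change by
$$\Lambda=\sup\{\bar{\mathbb E}|F(X)|:[F]\le1\}\in[1,e^H].$$

**Lemma A.2 (Polynomials under conditioning).** Suppose that, given $X$, the vector $V$ is a polynomial of degree at most $k\le4$ in $Z_1,\dots,Z_n$, with $\mathbb E[|V|^2\mid X]\le F(X)^2$. Then
$$\bar{\mathbb E}|V|\le Ct^{k/2}\Lambda\,[F].$$

*Proof.* Let $p(X)=\mathbb P(\mathcal E\mid X)$ and $q=2t$. Hölder's inequality and (F4) give
$$\mathbb E[\mathbf 1_{\mathcal E}|V|\mid X]\le p^{1-1/q}q^{k/2}|F(X)|.$$
Since $\mathbb P(\mathcal E)^{-1/q}\le\sqrt e$, we have $p^{1-1/q}\le\sqrt e\,(p+\mathbb P(\mathcal E))$. Integrating and dividing by $\mathbb P(\mathcal E)$ gives the bound $Ct^{k/2}(\bar{\mathbb E}|F|+\mathbb E|F|)$. ∎

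**Lemma A.3 (Sampling and smoothing).** We have $\Lambda\le2$. Every scalar $F$ with $[F]\le1$ satisfies
$$\bar{\mathbb E}\Big|\int F^Gd\sigma-\int F\,d\gamma\Big|\le C\eta,\qquad \bar{\mathbb E}\|F-T_sF\|_G\le CL\eta .$$

*Proof.* **Step 1: very small scales.** Put $s_0=e^{-3(L+t)}\le s$ and $F'=F-T_{s_0}F$. Let $K$ average a function on $S$ over the points at angular distance $1/n$. This operator is self-adjoint, and $|\Phi-K\Phi|\le\sqrt{B/n}$ for $\Phi\in\mathcal T$. Hence
$$\|F'\|_G\le\sqrt{B/n}\,\|F'^G\|_{L^1(\sigma)}+B\,\|KF'^G\|_{L^2(\sigma)}.$$

Take two conditionally independent such neighbors of $U$. Their images under $x_G$ are standard Gaussian vectors with correlation $\varrho=\cos^2(1/n)+\xi\sin^2(1/n)\in[0,1]$. Here $\xi$ is the inner product of two independent uniform unit vectors in $\mathbb R^n$. Writing $F_k$ for the Hermite components of $F$, we obtain
$$\mathbb E\|KF'^G\|_{L^2(\sigma)}^2=\sum_k\mathbb E[\varrho^k]\,(1-e^{-s_0k})^2\,\|F_k\|_{L^2(\gamma)}^2 .$$
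If $\xi\le1/2$, then $\varrho^k(s_0k)^2\le e^{-k/(4n^2)}(s_0k)^2\le Cs_0^2n^4$. Also $\mathbb P(\xi>1/2)\le e^{-n/8}$ and $\|F\|_{L^2(\gamma)}^2\le e^H$. Thus
$$\bar{\mathbb E}\|KF'^G\|^2_{L^2(\sigma)}\le e^{t+H}\big(Cs_0^2n^4+e^{-n/8}\big)\le C/n ,$$
and consequently
$$\bar{\mathbb E}\|F'\|_G\le C\Lambda B/\sqrt n.\tag{7}$$

**Step 2: the remaining scales.** For $b>s_0$, identity (6) gives
$$\mathbb E_O[\Phi\,(T_{s_0}F-T_bF)]=\int_{s_0}^b\mathbb E_O\Big[\langle\nabla\Phi,J(\nabla T_rF)\rangle+\Phi\,\langle M,\nabla^2T_rF\rangle\Big]dr.\tag{8}$$
By (3), (4) and Lemmas A.2 and B.2,
$$\int_{s_0}^\infty\bar{\mathbb E}|\langle M,\nabla^2T_rF\rangle|\,dr\le\frac{Ct\Lambda(L+t)}{\sqrt n}\le C\Lambda\eta,\qquad \int_0^s\bar{\mathbb E}|J(\nabla T_rF)|\,dr\le C\Lambda\sqrt{tHs}.$$

Take $\Phi\equiv\pm B$ and let $b\to\infty$ in (8). Together with (7), this gives
$$\bar{\mathbb E}\Big|\int F^Gd\sigma-\int F\,d\gamma\Big|\le C\Lambda\eta .$$
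Applied to $|F|$, this shows $\Lambda\le1+C\Lambda\eta$. Since $\Lambda$ is finite and $\eta$ is small, $\Lambda\le2$, and the first estimate follows.

Taking $b=s$ in (8) and using (7) again gives $\bar{\mathbb E}\|F-T_sF\|_G\le C(B\eta+\sqrt{BtHs})\le CL\eta$. ∎

Suppose that $\mu=f\gamma$ is defined by an admissible function, and put $\zeta=\int f^Gd\sigma$. The exceptional case of Definition 3.1 occurs only if $\zeta<1/2$. In either case $\|\mu^G-f^G\sigma\|\le3|\zeta-1|$, so
$$\bar{\mathbb E}\|\mu^G-f^G\sigma\|\le C\eta.\tag{9}$$

The next lemma controls the last term of (6) for a smoothed flow. A direct use of (3) would lose a factor $s^{-1/2}$.

**Lemma A.4 (Defect of the sketch).** For a vector field $w$, let
$$D_G(w)=\sup_{\Phi\in\mathcal T}\mathbb E_O[\Phi\,\langle M,\nabla T_sw\rangle].$$
Then $\bar{\mathbb E}D_G(w)\le C\sqrt L\,\eta\,[w]$.

*Proof.* Assume $[w]\le1$ and let $\Gamma=\nabla T_sw$. Entry by entry,
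$$\Gamma=T_1\Gamma+\nabla^*\Theta,\qquad \Theta=\int_0^1\nabla T_r\Gamma\,dr=\int_0^1e^r\,\nabla^2T_{r+s}w\,dr .$$
Lemma B.2 gives
$$[T_1\Gamma]\le C\sqrt H,\qquad[\Theta]\le CL,\qquad[\nabla\Theta]\le CH^{3/2}s^{-1/2}.$$

Contract $M_l$ with the two indices of $\Theta$ that come from $\Gamma$, and call the resulting vector field $w_l$. Then $\langle M_l,\nabla^*\Theta\rangle=\nabla^*w_l$. For $k\ne l$ the field $w_l$ does not involve $Z_k$, so (5) applies. Averaging over all ordered pairs $k\ne l$ gives
$$\mathbb E_O[\Phi\,\langle M,\nabla^*\Theta\rangle]=\mathbb E_O\langle\nabla\Phi,V\rangle+\mathbb E_O[\Phi V'],$$
where
$$V_k=\frac{\sqrt n}{n(n-1)}\sum_{l:\,l\ne k}\langle Z_k,w_l\rangle,\qquad V'=\frac1{n(n-1)}\sum_{k\ne l}\langle M_k,\nabla w_l\rangle .$$

Given $X$, these are polynomials of degrees three and four. The summands of $V_k$ are orthogonal, with second moments at most $2|\Theta|^2$. The summands of $V'$ have second moments at most $4|\nabla\Theta|^2$, and those belonging to different unordered pairs are orthogonal. Therefore
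$$\mathbb E[|V|^2\mid X]\le\frac{2|\Theta|^2}{n-1},\qquad \mathbb E[V'^2\mid X]\le\frac{8|\nabla\Theta|^2}{n(n-1)} .$$
Apply Lemma A.2 to $\langle M,T_1\Gamma\rangle$, $V$ and $V'$, and recall that $\sqrt s=L/\sqrt n$. This gives
$$\bar{\mathbb E}D_G(w)\le C\Big(\frac{Bt\sqrt H}{\sqrt n}+\frac{\sqrt B\,t^{3/2}L}{\sqrt n}+\frac{Bt^2H^{3/2}}{n\sqrt s}\Big)\le C\sqrt L\,\eta .\qquad∎$$

### A.3 Proofs of Section 4

**Proposition A.5 (Restriction).** If $\mu_0,\mu_1$ are defined by admissible functions, then
$$\bar{\mathbb E}\,W^2(\mu_0^G,\mu_1^G)\le W^2(\mu_0,\mu_1)+CL\eta .$$

*Proof.* **Step 1: a smooth flow on $\mathbb R^d$.** Write $\mu_a=f_a\gamma$. Take an optimal plan for the cost $\min\{|x-y|^2,B\}$, and let $\pi$ be its restriction to $\{|x-y|^2\le B\}$. By Lemma B.1, $\pi$ has mass at least $1-N^{-4}$. Its quadratic cost is at most $W^2(\mu_0,\mu_1)$.

The plan $\pi$ is optimal between its own marginals for the truncated cost. It is then also optimal for the quadratic cost, which is larger everywhere and equal on its support.

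Under $\pi$, let $\rho_\tau\gamma$ be the image of $(1-\tau)x+\tau y$. Let $j_\tau/\rho_\tau$ be the conditional mean of $y-x$ given that point. By (F2) and Jensen's inequality,
$$[\rho_\tau]\le1,\qquad|j_\tau|\le\sqrt B\,\rho_\tau,\qquad\int\frac{|j_\tau|^2}{\rho_\tau}\,d\gamma\le W^2(\mu_0,\mu_1).$$
Moreover, $\partial_\tau\rho_\tau=\nabla^*j_\tau$ in the weak sense.

Put $\tilde\rho_\tau=T_s\rho_\tau$ and $\tilde j_\tau=e^{-s}T_sj_\tau$. These are smooth in $x$, and $\partial_\tau\tilde\rho_\tau=\nabla^*\tilde j_\tau$. By Cauchy–Schwarz, the energy density $e_\tau=|\tilde j_\tau|^2/\tilde\rho_\tau$ is at most $T_s(|j_\tau|^2/\rho_\tau)$. Hence $[e_\tau]\le B$ and $\int e_\tau\,d\gamma\le W^2(\mu_0,\mu_1)$.

**Step 2: testing the flow on $S$.** Fix $G$ and $\Phi\in\mathcal T$. Its evolution $\Phi_\tau$ from (F3) stays in $\mathcal T$. The function $\tau\mapsto\int\Phi_\tau\tilde\rho_\tau^G\,d\sigma$ is Lipschitz. By (F3) and (6), for almost every $\tau$,
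$$\begin{aligned}\frac d{d\tau}\int\Phi_\tau\tilde\rho_\tau^G\,d\sigma&\le\mathbb E_O\Big[-\tfrac12|\nabla\Phi_\tau|^2\tilde\rho_\tau+\langle\nabla\Phi_\tau,J(\tilde j_\tau)\rangle\Big]+D_G(j_\tau)\\&\le\mathbb E_O\frac{|J(\tilde j_\tau)|^2}{2\tilde\rho_\tau}+D_G(j_\tau).\end{aligned}$$
Choose $\Phi$ as in Lemma B.1(iii) and integrate. We obtain
$$\begin{aligned}\tfrac12W^2(\mu_0^G,\mu_1^G)\le{}&\int_0^1\Big(\mathbb E_O\frac{|J(\tilde j_\tau)|^2}{2\tilde\rho_\tau}+D_G(j_\tau)\Big)d\tau+\frac CN\\&+\sum_{a=0,1}\Big(B\|\mu_a^G-f_a^G\sigma\|+B\int(f_a-\rho_a)^Gd\sigma+\|\rho_a-T_s\rho_a\|_G\Big).\end{aligned}$$

**Step 3: averaging.** By (3), (4) and Lemmas A.2 and A.3,
$$\bar{\mathbb E}\frac{|J(\tilde j_\tau)|^2}{\tilde\rho_\tau}\le\int e_\tau\,d\gamma+CB\eta+\frac{CBt}{\sqrt n}\le W^2(\mu_0,\mu_1)+CL\eta .$$
Lemma A.4 gives $\bar{\mathbb E}D_G(j_\tau)\le CL\eta$. The function $f_a-\rho_a$ takes values in $[0,e^H]$ and has integral at most $N^{-4}$. By (9) and Lemma A.3, every endpoint term therefore has conditional expectation at most $CL\eta$. ∎

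**Proposition A.6 (Lifting).** Let $\nu_{0,G},\nu_{1,G}\le2e^H\sigma$ be distributions that depend measurably on $G$. Put $\bar\nu_a=\bar{\mathbb E}[(x_G)_\#\nu_{a,G}]$. Then
$$W^2(\bar\nu_0,\bar\nu_1)\le\bar{\mathbb E}\,W^2(\nu_{0,G},\nu_{1,G})+CL\eta .$$

*Proof.* Let $\varphi$ be bounded and Lipschitz on $\mathbb R^d$, with evolution $\varphi_\tau$. Let $\xi_\tau(x)$ be the unit vector along $\nabla\varphi_\tau(x)$, or a fixed unit vector where this is undefined. With $\Pi_u$ the projection onto $u^\perp$, define
$$\chi_\tau(u)=\big|\Pi_uG^\top\xi_\tau(x_G(u))\big|/\sqrt n .$$
The matrix $G\Pi_u$ is independent of $Gu$. Hence $n\chi_\tau(u)^2$ is chi-square with $n$ degrees of freedom, and $\mathbb E\exp(\sqrt n(\chi_\tau^2-1))\le e^2$. Set $\theta=(L+t)/\sqrt n$. The inequality $y_+\le e^{\sqrt n\,y}/\sqrt n$ gives
$$\bar{\mathbb E}\,(\chi_\tau(u)^2-1-\theta)_+\le e^{2-L}/\sqrt n.\tag{10}$$

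By the theorems of Rademacher and Fubini, for almost every $G$ the function $\varphi_\tau(x)$ is differentiable at $(\tau,x_G(u))$ for almost every $(\tau,u)$. Fix such a $G$. Let $(u_\tau)$ be a random geodesic that realizes the optimal transport from $\nu_{0,G}$ to $\nu_{1,G}$, and let $\ell\le\pi\sqrt n$ be its length. By (F2), the law of $u_\tau$ is at most $2e^H\sigma$. The chain rule therefore applies almost everywhere, and
$$\frac d{d\tau}\varphi_\tau(x_G(u_\tau))\le-\tfrac12|\nabla\varphi_\tau|^2+|\nabla\varphi_\tau|\,\chi_\tau(u_\tau)\,\ell\le\tfrac12\chi_\tau(u_\tau)^2\ell^2 .$$
Integrating over time and over the geodesic gives
$$2\Big(\int\varphi_1^Gd\nu_{1,G}-\int\varphi_0^Gd\nu_{0,G}\Big)\le(1+\theta)W^2(\nu_{0,G},\nu_{1,G})+2\pi^2ne^H\int_0^1\!\!\int(\chi_\tau^2-1-\theta)_+\,d\sigma\,d\tau .$$

Apply $\bar{\mathbb E}$. The last term contributes at most $C/\sqrt n$ by (10). By (F1), $\theta W^2(\nu_{0,G},\nu_{1,G})\le CL\eta$. Taking the supremum over $\varphi$ completes the proof. ∎

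*Proof of Theorem 4.1.* Proposition A.5 and (2) bound the upper deviation.

For the lower deviation, let $\bar\mu_a=\bar{\mathbb E}[(x_G)_\#\mu_a^G]$. Apply Lemma A.3 to $\psi f_a$ for each Borel $\psi$ with $|\psi|\le1$, and use (9). This gives
$$\|\bar\mu_a-\mu_a\|\le C\eta.\tag{11}$$
Lemma B.1(ii) and Proposition A.6 now yield
$$W^2(\mu_0,\mu_1)\le W^2(\bar\mu_0,\bar\mu_1)+CL\eta\le\bar{\mathbb E}\,W^2(\mu_0^G,\mu_1^G)+CL\eta .$$
A second use of (2) finishes the proof. ∎

*Proof of Theorem 4.3.* Let $\gamma$ be the standard Gaussian measure, and let $\gamma_b$ be $\gamma$ conditioned on $\{x_1>b\}$. Put $q=2e^{-H}$ and choose $b$ with $\gamma(x_1>b)=q$. For large $H_0$ we have $b^2\ge H$. Set
$$g_0=\tfrac12,\qquad g_1=\tfrac14\big(\mathbf 1\{x_1>b\}+q\big),$$
and assign the remaining probability to $(A,Y)=(0,0)$.

The two populations have covariance matrices $I$ and $\operatorname{diag}((1+\epsilon)^2,1,\dots,1)$, where $\epsilon=N^{-1/2}$. Both satisfy Assumption 2.1. The relative entropy of the second sample law with respect to the first is at most $N\epsilon^2=1$. By Pinsker's inequality, any test between them errs with probability at least $1/8$ under one of them. It remains to separate the two target values.

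In whitened coordinates, $\mu_0=\gamma$ in both populations. In the first, $\mu_1=\frac12\gamma_b+\frac12\gamma$. Comparing means shows that its distance $D$ from $\gamma$ is at least $b/2$.

In the second, $\mu_1=w\gamma_{b'}+(1-w)\gamma$, where $b'=b/(1+\epsilon)$. The Gaussian hazard rate at $x$ is at least $x$, so
$$\frac w{1-w}=\frac{\gamma(x_1>b')}{\gamma(x_1>b)}\ge e^{b'(b-b')}\ge1+\frac{H\epsilon}4 .$$
Since $H\epsilon\le1$, we get $2w\ge1+H\epsilon/9$.

The hazard rate is also increasing, so the monotone coupling of $\gamma_{b'}$ and $\gamma_b$ moves every point by at most $b-b'\le2\epsilon D$. The function $v\mapsto W^2(v\gamma_{b'}+(1-v)\gamma,\gamma)$ is convex and vanishes at zero. For large $H_0$, the second target value is therefore at least
$$2w\,W^2\big(\tfrac12\gamma_{b'}+\tfrac12\gamma,\gamma\big)\ge\Big(1+\frac{H\epsilon}9\Big)(1-2\epsilon)^2D^2\ge\Big(1+\frac{H\epsilon}{18}\Big)D^2 .$$
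The two values differ by at least $H^2\epsilon/72$. Rounding an estimator to the nearer value gives a test, and the claim follows. ∎

### A.4 Proofs of Section 5

**Lemma A.7 (Restoring feasibility).** Consider problem (1) on either space, with reference measure $m$, data $\mu_a\le2e^Hm$, value $R_m$, and slack $\kappa_m>0$ computed under $m$. Suppose that distributions $\mu_a',Q_a'$ satisfy
$$\|\mu_a'-\mu_a\|\le\varepsilon,\qquad\|(Q_a'-e^Hm)_+\|\le\varepsilon,\qquad\Delta(Q_0',Q_1')\le\delta+\varepsilon .$$
Then
$$R_m\le\sum_a\omega_aW^2(\mu_a',Q_a')+CL\varepsilon/\kappa_m+C/N .$$

*Proof.* Move the excess mass of $Q_a'$ to places where the cap is not attained. This gives distributions $Q_a''\le e^Hm$ with $\|Q_a''-Q_a'\|\le2\varepsilon$ and disparity at most $\delta+5\varepsilon$. By Lemma B.1(ii),
$$W^2(\mu_a,Q_a'')\le W^2(\mu_a',Q_a')+3B\varepsilon+C/N .$$

If $\kappa_m=\delta$, mixing $(Q_0'',Q_1'')$ with $(m,m)$ at weight $5\varepsilon/(\delta+5\varepsilon)$ restores fairness.

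For a single function $h$, use instead the two distributions $(1\pm(h-\int h\,dm))\,m$. They respect the cap, and their mean scores differ by $2\operatorname{Var}_m(h)$. Order them so that this difference opposes the current gap. A mixing weight of at most $5\varepsilon/\kappa_m$ then restores fairness.

In both cases, convexity and (F1) show that mixing raises the cost by at most $CH$ times the weight. ∎

*Proof of Theorem 5.1.* **Upper deviation.** Let $(Q_0,Q_1)$ solve (1), with densities $q_a$. Form the sections $Q_a^G$ from the admissible functions $e^{-H}q_a$. We apply Lemma A.7 on $S$ with $\mu_a'=\mu_a^G$ and $Q_a'=Q_a^G$.

The excess of $Q_a^G$ over the cap is at most $\|Q_a^G-q_a^G\sigma\|$, which (9) controls. The change in disparity is controlled by (9) and by Lemma A.3, applied to each $h_zq_a$ and integrated over $z$. The hypotheses of Lemma A.7 thus hold with some $\varepsilon_G$ satisfying $\bar{\mathbb E}\varepsilon_G\le C\eta$.

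Lemma A.3, applied to $h$ and $h^2$ in the single-function case, also gives $\bar{\mathbb E}|\kappa_\sigma-\kappa|\le C\eta$. The event $\{\kappa_\sigma<\kappa/2\}$ therefore has conditional probability at most $C\eta/\kappa$, and on it we use $R^G\le CH$. Together with Proposition A.5, this gives
$$\bar{\mathbb E}R^G\le R+CL\eta/\kappa.\tag{12}$$

**Lower deviation.** Let $\bar Q_a=\bar{\mathbb E}[(x_G)_\#Q_{a,G}]$. By convexity, $\Delta(\bar Q_0,\bar Q_1)\le\delta$. Since $\bar Q_a\le e^{H+t}\gamma$, it has a density. Let $\Omega_a$ be the set where that density exceeds $e^H$. Then $[e^H\mathbf 1_{\Omega_a}]\le1$, and Lemma A.3 gives
$$\bar Q_a(\Omega_a)\le\bar{\mathbb E}\int(e^H\mathbf 1_{\Omega_a})^Gd\sigma\le e^H\gamma(\Omega_a)+C\eta .$$
Thus $\|(\bar Q_a-e^H\gamma)_+\|\le C\eta$. By (11), Lemma A.7 on $\mathbb R^d$, and Proposition A.6,
$$R\le\sum_a\omega_aW^2(\bar\mu_a,\bar Q_a)+CL\eta/\kappa\le\bar{\mathbb E}R^G+CL\eta/\kappa .$$
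Apply (2) to this bound and to (12). ∎

*Proof of Proposition 5.2.* Take $t=1$ and let $\mathcal E$ be the whole probability space. Then $\bar Q_a\le e^H\,\mathbb E[(x_G)_\#\sigma]=e^H\gamma$, and the disparity is at most $\delta$ by convexity. Lemma B.1(ii), (11) and Proposition A.6 bound the cost by $\mathbb ER^G+CL\eta$. Now use (12). ∎

## Appendix B. Auxiliary Results

**Lemma B.1 (Truncated cost).** Let $m\in\{\gamma,\sigma\}$, and let $\mu,\nu\le2e^Hm$ be distributions. Let $W_B^2$ be the optimal transport cost for $\min\{\operatorname{dist}^2,B\}$.

(i) Every optimal plan for $W_B^2(\mu,\nu)$ gives mass at most $N^{-4}$ to $\{\operatorname{dist}^2>B\}$. Moreover, $W^2(\mu,\nu)\le W_B^2(\mu,\nu)+C/N$.

(ii) For all distributions $\mu',\nu'$,
$$W^2(\mu,\nu)\le W^2(\mu',\nu')+B\big(\|\mu-\mu'\|+\|\nu-\nu'\|\big)+C/N .$$

(iii) If $m=\sigma$, there is $\Phi\in\mathcal T$ whose evolution satisfies
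$$\tfrac12W^2(\mu,\nu)\le\int\Phi_1d\nu-\int\Phi_0d\mu+C/N .$$

*Proof.* Suppose that the mass in (i) is $p>0$. The normalized marginals of this part of the plan are at most $(2e^H/p)\,m$. By (F1), they can be coupled at quadratic cost at most $16\log(2e^H/p)$. Optimality forces $B\le16\log(2e^H/p)$, so $p\le2e^{H-4L}\le e^{-H}N^{-4}$. Using the new coupling on this part costs at most $16p\log(2e^H/p)\le C/N$, which proves (i).

The cost $\frac12\min\{\operatorname{dist}^2,B\}$ is $\sqrt B$-Lipschitz and takes values in $[0,B/2]$. Its optimal dual potentials can be chosen as transforms of one another. They are then $\sqrt B$-Lipschitz, with oscillation at most $B/2$. Hence $W_B^2$ is $B$-Lipschitz in total variation, which gives (ii).

Finally, the transform of a potential $\Phi$ for the truncated cost is at most $\Phi_1$. This gives (iii). ∎

**Lemma B.2 (Derivatives of the semigroup).** Let $w$ be a scalar or vector field with $[w]\le1$, and put $a_r=(e^{2r}-1)^{-1/2}$. For $k\in\{1,2,3\}$, $r>0$ and $0<b\le1$,
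$$[\nabla^kT_rw]\le C\,a_r^kH^{k/2},\qquad\int_b^\infty[\nabla^2T_rw]\,dr\le C\big(H+\log(1/b)\big).$$

*Proof.* Let $Z\sim\gamma$ and $x_r=e^{-r}x+\sqrt{1-e^{-2r}}\,Z$. Mehler's formula gives
$$\nabla^kT_rw(x)=a_r^k\,\mathbb E[w(x_r)\otimes\mathrm{He}_k(Z)],$$
where $\mathrm{He}_k$ is the Hermite tensor. Pairing with a unit tensor shows that $|\nabla^kT_rw(x)|\le a_r^k\,\mathbb E[|w(x_r)|V]$. Here $V$ is the norm of a polynomial of degree $k$ in $Z$, and $\mathbb EV^2\le k!$. In particular, $\sup|\nabla^kT_rw|\le Ca_r^ke^H$.

By (F4), $\mathbb E\exp(2cV^{2/k})\le C$ for some $c>0$. For $y\ge0$ and $\bar y>0$, distinguishing whether $cV^{2/k}$ exceeds $\log_+(y/\bar y)$ gives
$$yV\le y\,\big(c^{-1}\log_+(y/\bar y)\big)^{k/2}+\bar y\,Ve^{cV^{2/k}} .$$
Consequently, whenever $|w|\le\rho$,
$$|\nabla^kT_rw(x)|\le Ca_r^k\,\mathbb E\Big[\rho(x_r)\Big(1+\log_+\frac{\rho(x_r)}{T_r\rho(x)}\Big)^{k/2}\Big].\tag{13}$$

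Take $\rho=|w|$. The logarithm is at most $H+\log_+(1/T_r\rho(x))$, and $y\log_+^{k/2}(1/y)$ is bounded. Integrating (13) proves the first estimate.

For the second estimate, let $\rho_r=T_r|w|$ and $\mathcal S(r)=\int\rho_r\log\rho_r\,d\gamma$. This function is nonincreasing and takes values in $[-1,H]$. Apply (13) with $k=2$ to the field $T_rw$, which is dominated by $\rho_r$. We have
$$\int\mathbb E\Big[\rho_r(x_r)\log\frac{\rho_r(x_r)}{\rho_{2r}(x)}\Big]\gamma(dx)=\mathcal S(r)-\mathcal S(2r).$$
Replacing $\log$ by $\log_+$ adds at most $1$, because $y\log_+(\bar y/y)\le\bar y$. Hence
$$[\nabla^2T_{2r}w]\le\frac Cr\big(1+\mathcal S(r)-\mathcal S(2r)\big).$$
The integral of $(\mathcal S(r)-\mathcal S(2r))/r$ over any interval telescopes and is at most $(H+1)\log2$. This bounds the integral of $[\nabla^2T_rw]$ over $[b,1]$. The first estimate bounds it over $[1,\infty)$. ∎

## References

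1. L. Ambrosio, F. Stra and D. Trevisan, *A PDE approach to a 2-dimensional matching problem*, Probab. Theory Related Fields 173 (2019).
2. D. Bartl and S. Mendelson, *Structure preservation via the Wasserstein distance*, arXiv:2209.07058.
3. S. Beigi, O. Etesami, M. Mahmoody and A. Najafi, *New algorithmic directions in optimal transport and applications for product spaces*, arXiv:2509.21502.
4. P. Diaconis and D. Freedman, *Asymptotics of graphical projection pursuit*, Ann. Statist. 12 (1984).
5. B. Ghazi, P. Kamath and P. Raghavendra, *Dimension reduction for polynomials over Gaussian space and applications*, arXiv:1708.03808.
6. P. Gordaliza, E. del Barrio, F. Gamboa and J.-M. Loubes, *Obtaining fairness using optimal transport theory*, ICML 2019.
7. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
8. W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. 26 (1984).
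9. B. Klartag and O. Regev, *Quantum one-way communication can be exponentially stronger than classical communication*, STOC 2011.
10. K. Kuwada, *Duality on gradient estimates and Wasserstein controls*, J. Funct. Anal. 258 (2010).
11. S. Lin, J. Blanchet, P. Glynn and V. A. Nguyen, *Wasserstein projection tests: Higher-order asymptotics and connections to empirical likelihood*, arXiv:2408.11753.
12. E. Meckes, *An Infinitesimal Version of Stein's Method of Exchangeable Pairs*, PhD thesis, Stanford University, 2006.
13. E. Meckes, *Projections of probability distributions: A measure-theoretic Dvoretzky theorem*, arXiv:1102.3438.
14. V. D. Milman, *A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies*, Funct. Anal. Appl. 5 (1971).
15. J. Niles-Weed and P. Rigollet, *Estimation of Wasserstein distances in the spiked transport model*, arXiv:1909.07513.
16. N. Si, K. Murthy, J. Blanchet and V. A. Nguyen, *Testing group fairness via optimal transport projections*, ICML 2021.
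17. B. Taskesen, J. Blanchet, D. Kuhn and V. A. Nguyen, *A statistical test for probabilistic fairness*, arXiv:2012.04800.
18. C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
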